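# Logarithmic escape of spurious Galerkin eigenvalues under transparent boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convergent discretization of a nonlinear eigenvalue problem drives its spurious eigenvalues out of every compact set. We determine how fast this happens for the free Helmholtz equation on a bounded convex domain $D\subset\mathbb R^d$ with the exact transparent boundary condition. For Galerkin finite elements of degree $p$ on a quasi-uniform mesh with $n$ cells, the smallest spurious eigenvalue has modulus $(2+o(1))\,p\log n/(d\operatorname{diam}D)$ as $n\to\infty$, uniformly in $p$. In odd dimensions, no mesh of $n$ convex cells improves the leading term, however graded or anisotropic it is. In even dimensions, the same holds among meshes that converge at an algebraic rate. For fixed $p$ and quasi-uniform meshes, the scale $\log n$ also limits the computation of the resonances of a sound-soft polytope in even dimensions, and of the purely imaginary resonances of a star-shaped one in odd dimensions $d\ge3$.

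## 1. Introduction

Scattering resonances are often computed by cutting an unbounded domain down to a bounded one and imposing a transparent boundary condition on the cut. This condition depends on the frequency, so the result is a nonlinear eigenvalue problem (NEP). Its finite element discretizations converge, in the sense that a fixed compact set is eventually free of spurious eigenvalues. However, a computation uses one mesh, and one would like to know how large a set that mesh has cleared.

Colbrook and Townsend [9, Secs. 4.1–4.2] measured this for two acoustic problems in the NLEVP collection [4]. The one-dimensional problem has a perfectly absorbing endpoint and empty spectrum, and its smallest spurious eigenvalue grew like the logarithm of the discretization size. For the two-dimensional problem, whose boundary absorbs imperfectly, it grew like the fourth root. Is the logarithm a peculiarity of one dimension, and could a better mesh remove it? In this paper, we show that it occurs in every dimension once the boundary is exactly transparent, and we find its coefficient.

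Let $D\subset\mathbb R^d$ be a bounded open convex set of diameter $L$, and let $\Omega=\mathbb C\setminus(-\infty,0]$. Given $V\subset H^1(D)$, we seek $\lambda\in\Omega$ and a nonzero $u\in V$ with
$$
\int_D(\nabla u\cdot\nabla v-\lambda^2uv)\,dx-\langle \mathrm{DtN}(\lambda)u,v\rangle_{\partial D}=0\qquad\text{for all }v\in V,\tag{1.1}
$$
where $\mathrm{DtN}(\lambda)$ is the outgoing Dirichlet-to-Neumann map of the exterior. All integrals are exact. At poles of $\mathrm{DtN}$, eigenvalues are defined by the coupled interior–exterior problem (see section 2.1). We write $\Lambda(V)$ for the set of eigenvalues. Since $\Lambda(H^1(D))=\emptyset$, every eigenvalue of a discretization is spurious. We call
$$
\rho(V)=\inf\{|\lambda|:\lambda\in\Lambda(V)\}
$$
the *escape radius*. Our results are as follows.

- **The escape law.** For Lagrange elements of degree $p$ on a quasi-uniform mesh with $n$ cells,
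$$
\rho(V)=\frac{2p}{dL}\log n+\mathcal O\big(p\sqrt{\log n}\big),\qquad n\to\infty,\tag{1.2}
$$
uniformly in $p\geq1$ (see Corollary 3.4).

- **Mesh design does not help.** In odd dimensions, the upper bound in (1.2) holds for every conforming space of real piecewise polynomials of total degree at most $p$ on $n$ convex cells that contains the constants. In even dimensions, it holds if the space also approximates exponentials at an algebraic rate in $n$ (see Theorem 3.3).

- **The residuals are small.** For fixed $p$ and a quasi-uniform mesh of width $h$, the spurious eigenfunctions that we find have relative residual at most $h^p|\log h|^C$ in the undiscretized problem (see Proposition 3.5).

- **Genuine resonances meet the same barrier.** Place a sound-soft polytope inside a polytope $D$, fix $p$, and use quasi-uniform meshes. In even dimensions, at least $c(\log n)^d$ computed or true resonances of modulus $\mathcal O(\log n)$ cannot be paired up to within $c\log n$. In odd dimensions $d\ge3$, for a star-shaped obstacle, the purely imaginary eigenvalues beyond $C\log n$, listed in order, are too small by a fixed factor (see Theorem 4.2).

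Convergence on fixed compact sets is the subject of the theory of regular approximations [14, 17]. It was recently established for finite element DtN methods, with optimal rates, by Xi, Gong, and Sun [20] and by Gong and Sun [12]. Araujo-Cabarcas and Engström [1, 2] document spurious resonances in the pre-asymptotic regime and propose a filter for them. Chaumont-Frelet and Sauter [5] construct special meshes on which Galerkin scattering problems are singular at real frequencies. The methods of [8, 9] avoid discretizing the NEP first. We know of no earlier result showing that spurious resonances must occur on general meshes, or locating the first one.

Our approach treats the mesh as a weak scatterer and borrows several ideas from resonance theory. The monotonicity argument on the imaginary axis is due to Lax and Phillips [18]. It produces no resonances in even dimensions [3, 7], where we instead use the growth of a determinant along that axis, as Christiansen does [6]. The main new estimate is a lower bound on how strongly an arbitrary mesh scatters (see Proposition 3.2). Related lower bounds for piecewise polynomial approximation of waves appear in [11].

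Section 2 rewrites the discrete NEP on the space of Galerkin residuals. Section 3 bounds the escape radius from both sides. Section 4 treats the acoustic problem of [9] and obstacles, and section 5 lists what remains open.

## 2. Tools for transparent boundary conditions

We assume that $0\in D$. The positive constants $c,C$ may depend on $D$ and on any mesh regularity constants that are assumed. They do not depend on $V$, $n$, or $h$, and they depend on $p$ only when $p$ is declared fixed. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, and $\mathbb S$ is the unit sphere in $\mathbb R^d$, with counting measure if $d=1$.

### 2.1. The space of residuals

Let $V\subset H^1(D)$ be a closed subspace that is invariant under complex conjugation. Its *residual space* is
$$
W=\{\mu\in H^{-1}(\mathbb R^d):\ \langle\mu,v\rangle=0\text{ for all }v\in H^1(\mathbb R^d)\text{ with }v|_D\in V\},
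$$
with the $H^{-1}$ norm $\|\cdot\|$. Elements of $W$ are supported in $\overline D$, so they act on $f\in H^1_{\rm loc}$. A bounded extension operator for $D$ gives
$$
|\langle\mu,f\rangle|\le C\|\mu\|\operatorname{dist}(f,V),\qquad \mu\in W,\tag{2.1}
$$
where the distance is measured in $H^1(D)$. By the Hahn–Banach theorem, $f|_D\in V$ if and only if $W$ annihilates $f$.

The outgoing fundamental solution is
$$
G_\lambda(x)=\frac i4\Big(\frac{\lambda}{2\pi|x|}\Big)^{d/2-1}H^{(1)}_{d/2-1}(\lambda|x|),\qquad\lambda\in\Omega .
$$
We define $\Lambda(V)$ as the set of $\lambda\in\Omega$ for which there is $u=G_\lambda*\mu$ with $0\ne\mu\in W$ and $u|_D\in V$. Since $\mu=-\Delta u-\lambda^2u$, this says that $u$ is outgoing, solves the Helmholtz equation outside $D$, and satisfies the Galerkin equations. Eliminating the exterior part of $u$ gives (1.1) whenever $\lambda$ is not a pole of $\mathrm{DtN}$.

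Set $g_\lambda(\mu,\nu)=\langle\bar\nu,G_\lambda*\mu\rangle$, which is holomorphic in $\lambda\in\Omega$. Then
$$
\lambda\in\Lambda(V)\iff g_\lambda(\mu,\cdot)=0\text{ on }W\text{ for some }0\neq\mu\in W.\tag{2.2}
$$
The discretization now enters only through the space $W$.

### 2.2. A Fredholm determinant

We parametrize the lower half-plane by $\lambda=-is$ with $\operatorname{Re}s>0$. The connection formula for Hankel functions gives
$$
G_{-is}=G_{is}+\theta S_s,\qquad S_s(x)=\kappa s^{d-2}\int_{\mathbb S}e^{s\omega\cdot x}d\omega,\qquad \theta=i^{3-d},\quad\kappa=\tfrac12(2\pi)^{1-d}.
$$
Hence $g_{-is}=a_s+\theta q_s$, where
$$
a_s(\mu,\nu)=\frac1{(2\pi)^{d}}\int_{\mathbb R^d}\frac{\hat\mu\,\overline{\hat\nu}}{|\xi|^2+s^2}\,d\xi,\qquad
q_s(\mu,\nu)=\kappa s^{d-2}\int_{\mathbb S}\langle\mu,e^{-s\omega\cdot x}\rangle\langle\bar\nu,e^{s\omega\cdot x}\rangle\,d\omega .
$$
Note that $\|\mu\|^2=a_1(\mu,\mu)$. Let $A(s)$ and $Q(s)$ be the operators on $W$ that represent these forms. The operator $Q(s)$ is an integral of rank-one operators and is of trace class. The operator $A(s)$ is invertible because
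$$
\operatorname{Re}\frac{s}{|\xi|^2+s^2}\ge\frac{\operatorname{Re}s}{|\xi|^2+|s|^2}.\tag{2.3}
$$
Therefore $-is\in\Lambda(V)$ exactly when $s$ is a zero of the holomorphic function
$$
F(s)=\det\big(I+\theta B(s)\big),\qquad B(s)=A(s)^{-1}Q(s).
$$
The order of the zero is the algebraic multiplicity. The next bound uses a low-rank argument familiar from resonance counting [10].

**Lemma 2.1.** *If $\operatorname{Re}s\ge1$, then $|a_s(\mu,\mu)|\ge|s|^{-3}\|\mu\|^2$ and $\log|F(s)|\le C|s|^d$.*

*Proof.* The first bound follows from (2.3). For the second, replace $e^{s\omega\cdot x}$ in the last factor of $q_s$ by its Taylor polynomial of degree $N$. Polynomials of degree $N$ on $\mathbb S$ form a space of dimension at most $CN^{d-1}$, which bounds the rank of the resulting operator. The Taylor remainder has $H^1(D)$ norm at most $C|s|e^{L|s|}(eL|s|/N)^N$.

Taking $N$ to be a large multiple of $|s|$, we obtain $B=B_1+B_2$ with $\operatorname{rank}B_1\le C|s|^{d-1}$ and trace norm $\|B_2\|_1\le1$. Since $\|B\|\le e^{C|s|}$, Weyl's inequalities give $|F(s)|\le e\,(1+\|B\|)^{\operatorname{rank}B_1}\le e^{C|s|^d}$. ∎

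For real $\sigma>0$, the form $a_\sigma$ is an inner product and $q_\sigma$ is Hermitian. We list the positive eigenvalues of $B(\sigma)$ as $\beta_1^+\ge\beta_2^+\ge\cdots$ and the moduli of the negative ones as $\beta_1^-\ge\beta_2^-\ge\cdots$, padding with zeros. These numbers are continuous in $\sigma$, and
$$
\beta_j^\pm(\sigma)=\max\Big\{0,\ \sup_{\substack{U\subset W\\ \dim U=j}}\ \min_{0\ne\mu\in U}\frac{\pm q_\sigma(\mu,\mu)}{a_\sigma(\mu,\mu)}\Big\}.\tag{2.4}
$$
Their role depends on the parity of $d$.

- If $d$ is odd, then $\theta=\pm1$ and we put $\beta_j=\beta_j^\mp$. The geometric multiplicity of $-i\sigma$ is the number of $j$ with $\beta_j(\sigma)=1$. For $\sigma\le1$ we have $A(\sigma)\ge I$ and $\|Q(\sigma)\|\le C\sigma^{d-2}$, which improves to $C\sigma^d$ by (2.1) if $1\in V$. Thus
$$
\lim_{\sigma\downarrow0}\beta_j(\sigma)=0\qquad\text{if }d\ge3\text{ or }1\in V.\tag{2.5}
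$$
- If $d$ is even, then $\theta=\pm i$ and
$$
|F(\sigma)|^2=\prod_{j,\pm}\big(1+\beta_j^\pm(\sigma)^2\big).\tag{2.6}
$$

### 2.3. Finite element spaces

Let $p\ge1$. We call $V$ an *$(n,p)$-space* if it is spanned by real functions, contains the constants, and consists of piecewise polynomials of total degree at most $p$ on a partition of $D$ into at most $n$ convex cells. Nothing is assumed about the sizes or shapes of the cells.

We say that a space $V$ has *resolution $h$* (at degree $p$) if
$$
\operatorname{dist}(e^{\zeta\cdot x},V)\le|\zeta|\Big(\frac{|\zeta|h}{p}\Big)^p\sup_D|e^{\zeta\cdot x}|\qquad\text{for all }\zeta\in\mathbb C^d\text{ with }|\zeta|\le p/h.\tag{2.7}
$$
In that case, (2.1) and Lemma 2.1 give
$$
\|B(s)\|_1\le C|s|^{d+3}\Big(\frac{|s|h}{p}\Big)^{2p}e^{L\operatorname{Re}s},\qquad \operatorname{Re}s\ge1,\quad|s|\le p/h.\tag{2.8}
$$

Finally, take a shape-regular simplicial mesh of width $h\le1$ that covers $D$, with every cell meeting $D$. The *Lagrange space* consists of the restrictions to $D$ of the continuous piecewise polynomials of degree $p$.

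**Lemma 2.2.** *A Lagrange space of width $h$ has resolution $Ch$.*

*Proof.* Let $f=e^{\zeta\cdot x}$ with $|\zeta|\le p/h$, and let $T$ be its Taylor polynomial of degree $p$ on a cell $K$ of diameter $h_K$. Both $h_K^{-1}|f-T|$ and $|\nabla(f-T)|$ are at most $|\zeta|(|\zeta|h)^p\sup_K|f|/p!$, and $\sup_K|f|\le e^p\sup_D|f|$.

Interpolation at equispaced nodes is conforming. Its basis functions are products of $d+1$ binomial coefficients $\binom ta$ with $t\in[0,p]$ and $a\le p$, each bounded by $e^p$. Its Lebesgue constant is therefore at most $C^p$. Interpolating $f-T$, and using Markov's inequality and $p!\ge(p/e)^p$, gives (2.7) with $Ch$ in place of $h$. ∎

## 3. Analysis of the escape radius

The bound (2.8) suggests that eigenvalues first appear when $h^{2p}e^{L|\lambda|}\approx1$. We show that none appear earlier, and then that they do appear at the corresponding radius for general meshes.

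### 3.1. A disc without eigenvalues

**Theorem 3.1.** *There is $h_0>0$, depending only on $D$, such that every $V$ with resolution $h\le h_0$ at degree $p$ satisfies*
$$
\rho(V)\ge r:=\frac{2p}{L}\Big(\log\frac1h-(d+2)\log\log\frac1h\Big).
$$

*Proof.* Let $\mu\in W$ with $\|\mu\|=1$, and define
$$
\psi(t)=(2\pi)^{-d}\int_{\mathbb S}\langle\mu,e^{-it\omega\cdot x}\rangle\langle\bar\mu,e^{it\omega\cdot x}\rangle\,d\omega .
$$
This function is even, entire, and nonnegative on $\mathbb R$, and $\int_0^\infty t^{d-1}\psi(t)(1+t^2)^{-1}dt=1$. For small $h_0$ we have $3\le3r\le p/h$. Hence (2.1) and (2.7) give
$$
|\psi(t)|\le\eta|t|^2\quad\text{for }|t|\le3r,\ |\operatorname{Im}t|\le r,\qquad\text{where }\eta=C(3rh/p)^{2p}e^{Lr}.
$$
Our choice of $r$ yields $\eta r^{d+2}\le(C/\log(1/h))^p$, which tends to zero with $h$, uniformly in $p$.

For $\operatorname{Im}\lambda>0$ and $|\lambda|<r$, the Fourier transform gives
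$$
g_\lambda(\mu,\mu)=\int_{2r}^\infty\frac{t^{d-1}\psi(t)}{t^2-\lambda^2}dt+\int_0^{2r}t^{d-1}\frac{\psi(t)-\psi(\lambda)}{t^2-\lambda^2}dt+\psi(\lambda)\int_0^{2r}\frac{t^{d-1}\,dt}{t^2-\lambda^2}.
$$
The first two terms are holomorphic in the whole disc $|\lambda|<r$. The last integral is elementary. It continues to $\Omega\cap\{|\lambda|<r\}$ and is bounded there by $Cr^{d-1}/|\lambda|$. The identity therefore persists on this slit disc, with the third term bounded by $C\eta r^d$.

The difference quotient in the second term is at most $18\eta r^2$. This is immediate if $|\lambda^2-t^2|\ge1$. Otherwise, it follows from the maximum principle in $w=\lambda^2$ on the disc $|w-t^2|\le1$, where $|\operatorname{Im}\sqrt w|\le1$.

In the first term, $\operatorname{Re}(t^2-\lambda^2)^{-1}\ge\frac45(1+t^2)^{-1}$, so its real part is at least $\frac45(1-C\eta r^d)$. Altogether,
$$
\operatorname{Re}g_\lambda(\mu,\mu)\ge\tfrac45-C\eta r^{d+2}>0,
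$$
and (2.2) shows that $\lambda\notin\Lambda(V)$. ∎

### 3.2. How strongly a mesh scatters

We next construct two residuals, one near each end of a diameter of $D$, whose interaction through $S_\sigma$ is exponentially large. Thin cells are the difficulty, since they can approximate any one exponential far better than a uniform mesh does. A general position argument finds a direction with which the cells at neither end are aligned.

**Proposition 3.2.** *There are $C_0$ and $n_0$, depending only on $D$, such that every $(n,p)$-space with $n\ge n_0$ satisfies*
$$
\beta_1^+(\sigma_n)\ge2\quad\text{and}\quad\beta_1^-(\sigma_n)\ge2,\qquad\text{where }\sigma_n=\frac{2p}{dL}\log n+C_0\,p\sqrt{\log n}.
$$

*Proof.* Put $\delta=M\sqrt{p/\sigma}$, where $M\ge1$ is fixed in Step 3 and depends only on $D$. We take $\sigma/p$ so large that $\delta$ is small. Let $X=e^{\sqrt{p\sigma}}$. Each of $\sigma$, $C^p$, $\delta^{-p}$, and $e^{\sigma\delta}$ is at most $X^C$.

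*Step 1: choosing the cells.* Take $x_*,y_*\in\overline D$ with $|x_*-y_*|=L$. Fix $N=2d+1$ points $z_1,\dots,z_N\in D$, any $d+1$ of which are affinely independent. By compactness, there is $c_0>0$ such that, for every $e\in\mathbb S$, at most $d$ of the numbers $e\cdot z_j$ lie in any interval of length $4c_0$. Set
$$
x_i=x_*+\delta(z_i-x_*),\qquad y_j=y_*+\delta(z_j-y_*).
$$
By convexity, the balls of radius $c_1\delta$ about these $2N$ points lie in $D$ for a small fixed $c_1$. We also require $(L+2)c_1\le c_0$.

The mesh cuts each ball into at most $n$ convex pieces. Let $\ell=c\,\delta n^{-1/d}$ with $c$ small. Pieces of diameter less than $\ell$ fill at most half of the ball, and we discard them. By John's theorem, each remaining piece $K$ contains an ellipsoid $E_K$ whose dilate by the factor $d$ contains $K$. Thus $|E_K|\ge c|K|$, and the longest semi-axis of $E_K$ has length at least $c\ell$. Let $e_K$ be its direction.

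Cover $\mathbb S$ by $C\delta^{1-d}$ caps of radius $c_1\delta$. In each ball, we can then select pieces of total volume at least $c\delta^{2d-1}$ whose directions lie in a single cap. Call the center of that cap $e_i$ for the ball about $x_i$, and $e_j'$ for the ball about $y_j$.

Since $x_i-y_j=(1-\delta)(x_*-y_*)+\delta(z_i-z_j)$, for each $i$ at most $d$ indices $j$ satisfy $|e_i\cdot(x_i-y_j)|<2c_0\delta$. Likewise, for each $j$ at most $d$ indices $i$ satisfy $|e'_j\cdot(x_i-y_j)|<2c_0\delta$. As $2dN<N^2$, some pair $(i,j)$ satisfies neither inequality. Let $\mathcal K$ and $\mathcal K'$ be the selected pieces in these two balls. After reversing all directions in a family if necessary,
$$
e_K\cdot(x-y)\ge c_0\delta,\qquad e_{K'}\cdot(x-y)\ge c_0\delta,\qquad |x-y|\ge L-C\delta\ge L/2\tag{3.1}
$$
whenever $x\in K\in\mathcal K$ and $y\in K'\in\mathcal K'$.

*Step 2: two residuals.* Let $\varphi_K$ equal $(1-|\xi|^2)_+^p$ in affine coordinates $\xi$ in which $E_K$ is the unit ball. Then $\varphi_K\in W^{p,\infty}(\mathbb R^d)$ and $\int\varphi_K\ge C^{-p}|K|$. Cauchy's estimate gives $|\partial_{e_K}^p\varphi_K|\le(Cp/\ell)^p$. Define
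$$
\langle\mu,v\rangle=\Big(\frac{\ell}{Cp}\Big)^p\sum_{K\in\mathcal K}\int\big((-\partial_{e_K})^p\varphi_K\big)\,\partial_{e_K}v\,dx,
$$
with $C$ large enough that $\|\mu\|\le1$. Define $\nu$ from $\mathcal K'$ in the same way. For smooth $v$, each integral equals $\int\varphi_K\,\partial_{e_K}^{p+1}v$. It vanishes when $v$ is a polynomial of degree $p$ on $K$, so $\mu,\nu\in W$.

Moreover, $|\langle\mu,v\rangle|$ is at most $C\sup|\nabla v|$ over a ball of radius $c_1\delta$, and similarly for $\nu$. Hence
$$
|q_\sigma(\mu,\mu)|+|q_\sigma(\nu,\nu)|\le C\sigma^de^{2c_1\sigma\delta}\le X^C.\tag{3.2}
$$
With $m=p+1$, the cross term is
$$
q_\sigma(\nu,\mu)=(-1)^m\kappa\sigma^{d}\Big(\frac{\sigma\ell}{Cp}\Big)^{2p}\sum_{K,K'}\iint\varphi_K(x)\varphi_{K'}(y)\,J\,dx\,dy,\tag{3.3}
$$
where
$$
J=\int_{\mathbb S}(e_K\cdot\omega)^m(e_{K'}\cdot\omega)^me^{\sigma\omega\cdot(x-y)}d\omega .
$$

*Step 3: there is no cancellation.* Write $z=x-y$, $\hat z=z/|z|$, and $t=|\omega-\hat z|$, so that $\omega\cdot z=|z|(1-t^2/2)$. By (3.1), the numbers $b=e_K\cdot\hat z$ and $b'=e_{K'}\cdot\hat z$ are at least $\varepsilon=c_0\delta/L$. Note that $\sigma\varepsilon^2=(c_0M/L)^2p$. We take $M$ large enough that $\sigma^{-1/2}\le\varepsilon/2$ and $L\sigma\varepsilon^2\ge32m$.

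Divide the integrand of $J$ by $(bb')^me^{\sigma|z|}$. The result is nonnegative for $t\le\varepsilon$, and the cap $t\le\sigma^{-1/2}$ contributes at least $c\,4^{-m}\sigma^{(1-d)/2}$. For $t>\varepsilon$, its modulus is at most
$$
(2t/\varepsilon)^{2m}e^{-L\sigma t^2/4}\le e^{4mt^2/\varepsilon^2-L\sigma t^2/4}\le e^{-L\sigma t^2/8}.
$$
This region contributes at most $C\sigma^{(1-d)/2}e^{-L\sigma\varepsilon^2/16}$ in modulus. These two constants do not depend on $M$, so we can fix $M$ such that the second contribution is less than half the first for all $p\ge1$. Then
$$
J\ge c\,\sigma^{(1-d)/2}(\varepsilon/2)^{2m}e^{\sigma|z|}\ge e^{L\sigma}X^{-C}.
$$
All terms in (3.3) therefore have the same sign. Since $\sigma\ell/p\ge cn^{-1/d}$, we obtain
$$
|q_\sigma(\nu,\mu)|\ge n^{-2p/d}e^{L\sigma}X^{-C}.\tag{3.4}
$$

*Step 4: conclusion.* We use $\mu+\nu$ and $\mu-\nu$ in (2.4). For both, the denominator is at most $4$, and their cross terms have opposite signs. By (3.2) and (3.4),
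$$
\beta_1^\pm(\sigma)\ge n^{-2p/d}e^{L\sigma}X^{-C}-X^C .
$$
At $\sigma=\sigma_n$, we have $n^{-2p/d}e^{L\sigma}=\exp(LC_0p\sqrt{\log n})$. We also have $X\le\exp(Cp\sqrt{\log n})$ with $C$ independent of $C_0$, once $n$ is large in terms of $C_0$. It remains to choose $C_0$ and then $n_0$. ∎

### 3.3. Existence of spurious eigenvalues

**Theorem 3.3.** *Let $V$ be an $(n,p)$-space, and let $\sigma_n$ and $n_0$ be as in Proposition 3.2.*

1. *If $d$ is odd and $n\ge n_0$, then $\Lambda(V)$ contains a point $-i\sigma$ with $0<\sigma<\sigma_n$.*
2. *If $d$ is even, $\alpha>0$, $V$ has resolution $n^{-\alpha}$, and $n\ge n_1(D,\alpha)$, then $\Lambda(V)$ contains a point $\lambda$ with $\operatorname{Im}\lambda<-1$ and $|\lambda|<\sigma_n+p\sqrt{\log n}$.*

*Proof.* In odd dimensions, $\beta_1$ tends to zero at the origin by (2.5) and is at least $2$ at $\sigma_n$. It takes the value $1$ in between.

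Now let $d$ be even, and allow constants to depend on $\alpha$. Put $r=\sigma_n+p\sqrt{\log n}$, and let $Z$ be the open disc with diameter $[1,r]$. Since $r\le Cp\log n$, (2.8) gives a constant $\gamma\in(0,1/2)$ such that, for large $n$,
$$
\|B(s)\|_1\le e^{-\gamma r}\qquad\text{on }Z_0=Z\cap\{\operatorname{Re}s\le\gamma r\}.
$$
Suppose that $F$ has no zero in $Z$. Then it has a holomorphic logarithm $f$ on $Z$ with $|f|\le4e^{-\gamma r}$ on $Z_0$. By Lemma 2.1, $\operatorname{Re}f\le Y:=Cr^d$ on $Z$. Hence $f/(2Y-f)$ is bounded by $1$ on $Z$ and by $e^{-\gamma r}$ on $Z_0$.

Let $w$ be a Möbius map from $Z$ onto the unit disc with $w(\gamma r/2)=0$. For some $c\in(0,1)$ depending only on $\gamma$, the set $\{|w|\le c\}$ lies in $Z_0$, and $1-|w(\sigma_n)|\ge c(r-\sigma_n)/r$. Hadamard's three-circles theorem now bounds $|f/(2Y-f)|$ at $\sigma_n$ by $e^{-c(r-\sigma_n)}$. It follows that
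$$
|f(\sigma_n)|\le C(p\log n)^de^{-cp\sqrt{\log n}}.
$$
The right side tends to zero as $n\to\infty$, uniformly in $p$. However, (2.6) and Proposition 3.2 give $|F(\sigma_n)|\ge\sqrt5$, which is a contradiction. ∎

### 3.4. The escape law and its interpretation

A quasi-uniform mesh with $n$ cells has width comparable to $n^{-1/d}$. Lemma 2.2 and Theorems 3.1 and 3.3 therefore combine to give (1.2).

**Corollary 3.4.** *For Lagrange spaces on quasi-uniform meshes with $n$ cells, there is $n_2$ such that, for all $n\ge n_2$ and all $p\ge1$,*
$$
-Cp\log\log n\ \le\ \rho(V)-\frac{2p}{dL}\log n\ \le\ Cp\sqrt{\log n}.
$$

To leading order, doubling the escape radius by mesh refinement requires squaring the number of cells. The same gain is obtained by doubling $p$ or halving the diameter of $D$. Among the spaces covered by Theorem 3.3, a quasi-uniform mesh is already asymptotically optimal.

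For quasi-uniform meshes, the next result applies to the eigenvalues found in Theorem 3.3. It shows that their eigenfunctions are nonzero finite element functions, even if $\lambda$ happens to be a pole of $\mathrm{DtN}$, and that they have small residuals.

**Proposition 3.5.** *Fix $p$ and $C_*>0$. Let $V$ be a Lagrange space of sufficiently small width $h$, and put $R=\log(1/h)$. If $u$ is an eigenfunction with $\operatorname{Im}\lambda\le-1$ and $|\lambda|\le C_*R$, then*
$$
0<\|\Delta u+\lambda^2u\|_{H^{-1}(\mathbb R^d)}\le h^pR^C\|u\|_{L^2(D)} .
$$

*Proof.* Write $\lambda=-is$ and $u=G_{is}*\mu+w$, where $w=\theta S_s*\mu$. Since $\langle\bar\mu,u\rangle=0$, Lemma 2.1 and (2.1) give $\|\mu\|\le CR^3\operatorname{dist}(w,V)$.

The Taylor truncation in Lemma 2.1 provides a polynomial $P$ of degree at most $CR$ with $\|w-P\|_{H^1(D)}\le h\|\mu\|$. Interpolation and the Markov and Nikolskii inequalities give $\operatorname{dist}(P,V)\le h^pR^C\|P\|_{L^2(D)}$. Finally, $|t^2+s^2|\ge(1+t^2)^{1/2}$ for real $t$, so $\|G_{is}*\mu\|_{L^2}\le\|\mu\|$ and $\|P\|_{L^2(D)}\le\|u\|_{L^2(D)}+2\|\mu\|$. Thus
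$$
\|\mu\|\le R^C\big(h\|\mu\|+h^p\|u\|_{L^2(D)}\big),
$$
and the first term on the right can be absorbed. ∎

## 4. Two further NEPs with a logarithmic barrier

### 4.1. Example 1: The matched acoustic wave

The one-dimensional problem in [9, Sec. 4.1] is
$$
u''+4\pi^2\lambda^2u=0,\qquad u(0)=0,\qquad u'(1)+2\pi i\lambda u(1)=0.\tag{4.1}
$$
The NLEVP matrices use a lumped mass matrix. The following result concerns the exactly integrated version.

**Corollary 4.1.** *Fix $\alpha>0$. Discretize (4.1) by Galerkin finite elements of degree $p$ on $n$ intervals, each of length at most $n^{-\alpha}$. For large $n$, uniformly in $p$, there is an eigenvalue with*
$$
|\lambda|\le\frac p{2\pi}\big(\log n+C\sqrt{\log n}\big).
$$
*On quasi-uniform meshes, every eigenvalue satisfies $|\lambda|\ge\frac p{2\pi}(\log n-C\log\log n)$.*

*Proof.* Let $\tilde V$ be the Lagrange space on the reflected mesh of $D=(-1,1)$. Let $V$ be the sum of $\tilde V$ and all even functions in $H^1(D)$. The residuals of $V$ are the odd residuals of $\tilde V$, and the smallest modulus of a discrete eigenvalue of (4.1) is $\rho(V)/2\pi$. Theorem 3.1 gives the lower bound.

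When $d=1$, we have $\theta=-1$ and
$$
\sigma q_\sigma(\mu,\mu)=|\langle\mu,\cosh\sigma x\rangle|^2-|\langle\mu,\sinh\sigma x\rangle|^2 .
$$
Both $a_\sigma$ and $q_\sigma$ split into even and odd parts. Hence the determinant for $V$ is $F(\sigma)=1+\beta_1^-(\sigma)$, where $\beta_1^-$ is computed for $\tilde V$. Proposition 3.2 gives $F(\sigma_{2n})\ge3$. The proof of Theorem 3.3(2) now applies, with this bound in place of (2.6). ∎

Exact integration cannot be dropped from the hypotheses. Linear elements with the midpoint rule preserve the exact impedance, as observed by Guddati and Lim [13]. Indeed, with $z=2\pi i\lambda$, an interval of length $h_j$ contributes diagonal entries $a=1/h_j+z^2h_j/4$ and off-diagonal entries $b=-1/h_j+z^2h_j/4$. Since $a-b^2/(a+z)=z$, elimination from the right gives the determinant $\prod_jh_j^{-1}(1+zh_j/2)^2$. On a uniform mesh, all spurious eigenvalues then have modulus $n/\pi$.

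### 4.2. Example 2: A sound-soft obstacle

Let $d\ge2$, fix $p$, and let $D$ be a convex polytope. Let $O\subset D$ be the closure of a nonempty open Lipschitz polytope. We use quasi-uniform simplicial meshes of $D$ of width $h$ in which $O$ is a union of cells. Let $V_0$ and $V_h$ consist of the functions that vanish on $O$ in $H^1(D)$ and in the Lagrange space, respectively. The points of $\Lambda(V_0)$ in the lower half-plane are the resonances of $O$. Constants may now depend on $O$ and $p$.

**Theorem 4.2.** *Let $R=\log(1/h)$. In each case below, there are $c,C_*>0$ such that the conclusion holds for all sufficiently small $h$.*

1. *Let $d$ be odd, let $O$ be star-shaped about the origin, and fix $\tau>1$ with $\tau O\subset D$. List the points of $\Lambda(V_0)$ and $\Lambda(V_h)$ on the negative imaginary axis as $-it_j$ and $-it_j^h$, by increasing modulus and with geometric multiplicity. Both lists are infinite, and*
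$$
t_j^h\le\max\{t_j/\tau,\ C_*R\}\qquad\text{for all }j.
$$
2. *Let $d$ be even. Count the points of $\Lambda(V_0)$ and $\Lambda(V_h)$ in the lower half-plane with algebraic multiplicity. Every one-to-one partial pairing between them in which partners are at most $cR$ apart leaves at least $cR^d$ points of modulus at most $C_*R$ unpaired.*

*Proof.* We write $W_h,F_h$ and $W_0,F_0$ for the objects attached to $V_h$ and $V_0$. Let $\beta_j^\pm(h;\sigma)$ denote the numbers (2.4) for $W_h$. For a compact set $O'$, let $\beta_j^\pm(O';\sigma)$ denote those for the space of $H^{-1}$ distributions supported in $O'$. For $O'=O$, this space is $W_0\subset W_h$.

*Step 1: the mesh dominates every obstacle inside $D$.* We claim that for each compact $O'\subset D$ there are $\varepsilon,C_1>0$ with
$$
\beta_j^\pm(h;\sigma)\ge e^{\varepsilon\sigma/2}\beta_j^\pm(O';\sigma)\qquad\text{for all }j\text{ and all }\sigma\ge C_1R.\tag{4.2}
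$$
Take $0<\varepsilon<\operatorname{dist}(O',\partial D)$, and let $\varphi$ be a smooth radial function that is positive for $|x|<\varepsilon$ and zero elsewhere. The number $m(\sigma)=\int\varphi\,e^{\sigma\omega\cdot x}dx$ is independent of $\omega\in\mathbb S$ and is at least $ce^{\varepsilon\sigma/2}$. For $\mu$ supported in $O'$, the function $f=\varphi*\mu$ is supported in $D$, and $\|f\|_{L^2}\le C\|\mu\|$.

On polynomials of degree $p$, the operator $\sigma^2-\Delta$ has the inverse $\sum_k\sigma^{-2k-2}\Delta^k$. On each cell $K$, choose $v_K\in C_c^\infty(K)$, a scaled bump function times a polynomial, such that
$$
\int_Kv_K\,(\sigma^2-\Delta)P=\int_KfP\qquad\text{for all polynomials }P\text{ of degree at most }p.
$$
Then $v=\sum_Kv_K$ is linear in $f$. For $\sigma\ge1$, inverse inequalities give $\|v\|_{H^1}\le Ch^{-p-1}\|f\|_{L^2}$.

The distribution $\mu'=f-(\sigma^2-\Delta)v$ lies in $W_h$, and $\langle\mu',e^{\sigma\omega\cdot x}\rangle=m(\sigma)\langle\mu,e^{\sigma\omega\cdot x}\rangle$ for all $\omega$. Therefore
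$$
q_\sigma(\mu',\mu')=m(\sigma)^2q_\sigma(\mu,\mu),\qquad a_\sigma(\mu',\mu')\le C\sigma^6h^{-2p-2}a_\sigma(\mu,\mu).
$$
The map $\mu\mapsto\mu'$ is injective on every subspace on which $q_\sigma$ is definite. Now (4.2) follows from (2.4).

*Step 2: comparison with a ball.* The set $O$ contains a sphere of some radius $a$. Spherical harmonics on this sphere diagonalize both forms. For degree $l$, the quotient $q_\sigma/a_\sigma$ equals $(-1)^l\pi I_k(\sigma a)/K_k(\sigma a)$, where $k=l+d/2-1$ and $I_k,K_k$ are modified Bessel functions. The ratio $I_k(x)/K_k(x)$ decreases in $k\ge0$, and at $k=x$ it tends to infinity by Debye's asymptotics. Thus, for large $\sigma$,
$$
\beta_j^\pm(O;\sigma)\ge1\qquad\text{for }j\le c\sigma^{d-1}.\tag{4.3}
$$

*Step 3: odd dimensions.* Here we follow [18]. Scaling gives $\beta_j(tO;\sigma)=\beta_j(O;t\sigma)$. Since $O\subset tO$ for $t\ge1$, each $\beta_j(O;\cdot)$ is nondecreasing. It attains the value $1$ by (2.5) and (4.3). It does so only once, because the zeros of $F_0$ are isolated. Hence $\beta_j(O;t_j)=1$.

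Let $\sigma=\max\{t_j/\tau,C_1R\}$, with $C_1$ from (4.2) for $O'=\tau O$. Then
$$
\beta_j(h;\sigma)\ge e^{\varepsilon\sigma/2}\beta_j(O;\tau\sigma)>1.
$$
By (2.5), each of $\beta_1(h;\cdot),\dots,\beta_j(h;\cdot)$ takes the value $1$ in $(0,\sigma)$. This gives $t_j^h\le\sigma$.

*Step 4: the determinants in even dimensions.* By (2.6), (4.3), and (4.2) with $O'=O$,
$$
\log|F_h(\sigma)|-\log|F_0(\sigma)|\ge c\sigma^d\qquad\text{for }\sigma\ge C_1R.\tag{4.4}
$$
In contrast, we claim that there is $\gamma\in(0,C_1)$ with
$$
0\le\log|F_h(\sigma)|-\log|F_0(\sigma)|\le1\qquad\text{for }1\le\sigma\le\gamma R.\tag{4.5}
$$
Give $W_h$ the inner product $a_\sigma$, and let $\Pi$ be the orthogonal projection onto $W_0$. The functional $\mu\mapsto\langle\mu,e^{\sigma\omega\cdot x}\rangle$ has norm at most $e^{C\sigma}$. Let the real distribution $\nu\in W_0$ represent its restriction to $W_0$. Then $U=e^{\sigma\omega\cdot x}-G_{i\sigma}*\nu$ vanishes on $O$, satisfies $\Delta U=\sigma^2U$ off $O$, and has $H^1$ norm at most $e^{C\sigma}$ on a fixed ball containing $\overline D$.

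On a bounded Lipschitz domain, an $H^1_0$ function with Laplacian in $L^2$ belongs to $H^{3/2}$, with the corresponding estimate [16]. We apply this to a cutoff of $U$. Scott–Zhang interpolation [19] preserves zero boundary values and has $H^1$ error $\mathcal O(h^{1/4})$ on $H^{5/4}$. It gives $\operatorname{dist}(U,V_h)\le h^{1/4}e^{C\sigma}$.

If $\Pi\mu=0$, then $\langle\mu,e^{\sigma\omega\cdot x}\rangle=\langle\mu,U\rangle$. By (2.1), the operator $B=B(\sigma)$ on $W_h$ therefore satisfies $\|B-\Pi B\Pi\|_1\le h^{1/4}e^{C\sigma}$. The differences $\beta_j^\pm(h;\sigma)-\beta_j^\pm(O;\sigma)$ are nonnegative by (2.4), and their sum is $\|B\|_1-\|\Pi B\Pi\|_1\le h^{1/4}e^{C\sigma}$. Since $\log(1+x^2)$ is Lipschitz, (2.6) gives (4.5).

*Step 5: the zeros in even dimensions.* Put $C_*=C_1+2$. If no $c$ works, then along a sequence $h\to0$ there are pairings whose partners are $o(R)$ apart and that leave $o(R^d)$ points of modulus at most $C_*R$ unpaired. Consider
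$$
\phi_h(s)=R^{-d}\log|F_h(Rs)|,\qquad \phi_h^0(s)=R^{-d}\log|F_0(Rs)|.
$$
These functions are subharmonic in the right half-plane. They are locally uniformly bounded above by Lemma 2.1, and nonnegative on the positive axis by (2.6).

We use the compactness theorem for subharmonic functions [15, Thm. 4.1.9]. It provides a subsequence converging in $L^1_{\rm loc}$ to subharmonic limits $\phi$ and $\phi^0$. It also gives weak convergence against compactly supported measures with continuous potential, which include arc length on a segment.

The Riesz measures of $\phi_h$ and $\phi_h^0$ are the counting measures of the rescaled zeros, divided by $R^d$. They are locally uniformly bounded, and the pairings force their limits to agree in the disc with diameter $[\gamma/4,C_*]$. Thus $\phi=\phi^0+H$ there, with $H$ harmonic. By (4.5), $H$ vanishes on $[\gamma/2,\gamma]$, and hence on the whole diameter by analyticity. By (4.4), $H\ge c$ on $[C_1,C_1+1]$. This is a contradiction. ∎

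Inequality (4.2) explains both parts of the theorem. Beyond depth $C\log(1/h)$ on the imaginary axis, the mesh scatters more strongly than any fixed obstacle inside $D$, including the one whose resonances are being computed.

## 5. Conclusion

The logarithmic escape observed in [9] occurs in every dimension for Galerkin discretizations with an exact transparent boundary condition. For quasi-uniform meshes its coefficient is $2p/(d\operatorname{diam}D)$, and no space covered by Theorem 3.3 improves on this.

We do not know whether the resolution hypothesis in even dimensions is necessary, and we have not identified the sharp constant when an obstacle is present. Our arguments also do not cover perfectly matched layers, truncated DtN series, or the algebraic rate that [9] observed for an imperfectly absorbing boundary. The midpoint example suggests looking for quadrature rules that remove the logarithmic barrier in higher dimensions.
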